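# The Limits of Efficient Dimension Reduction for Projective Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In projective clustering we fit $s$ linear subspaces of dimension $k$ to points in $\mathbb{R}^n$ so as to minimize the $L_p$-error. Deshpande and Varadarajan used adaptive sampling to find a subspace of dimension $\mathrm{poly}(ks/\epsilon)$ that contains a $(1+\epsilon)$-approximate solution. For every fixed finite $p\ge1$, we show that their sampling rule, started from a suitable initial subspace, achieves dimension $O(ks/\epsilon^{\max\{1,p/2\}})$. Our main result is a matching lower bound for $s\ge 2$, assuming NP $\ne$ RP. It applies to all randomized polynomial-time algorithms, even those that return arbitrary subspaces, whenever $s$ and $1/\epsilon$ are bounded by some polynomial in $k$. In particular, the exponent of $1/\epsilon$ cannot be lowered by paying any polynomial in $k$. For $p=\infty$ and $s\ge2$ there is a threshold at ratio $\sqrt2$. Above it, dimension $O(ks)$ is achievable. Below it, unless NP $=$ RP, one cannot efficiently shrink the ambient dimension by more than a constant factor.

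**Keywords:** projective clustering, dimension reduction, adaptive sampling, lower bounds

## 1. INTRODUCTION

Geometric fitting problems become easier in low dimension, so it is natural to begin by finding a small subspace in which a nearly optimal solution lives. We study this step for *projective clustering*, where the solution is a union of $s$ subspaces of dimension $k$. The span of an optimal solution has dimension at most $ks$. The question is how close to this an efficient algorithm can get.

Small sets of input points whose span contains a good solution are known to exist [2, 10, 13]. For finite $p$, applying [13] to each optimal cluster gives $\tilde O(sk^2/\epsilon)$ such points. Deshpande and Varadarajan [4] gave the first efficient construction. Their Theorem 11, whose proof is omitted there, adds $\tilde O((k^2/\epsilon)^p k^4s/\epsilon^2)$ adaptively sampled points to an initial subspace. The power of $1/\epsilon$ in this bound grows with $p$, and the bound says nothing for $p=\infty$.

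For $s=1$ this growth can be avoided. A strong coreset spans a nearly optimal subspace, and for $p>2$ one of size $\tilde O(k^{p/2}/\epsilon^2)$ can be found efficiently [12]. We show that, unless NP $=$ RP, nothing similar is possible once there are two subspaces, and adaptive sampling is optimal up to a constant factor. This does not follow from the hardness of projective clustering itself, since an algorithm for dimension reduction never has to solve the instance it returns.

## 2. OUR RESULTS

Throughout, $p\ge1$ is a fixed rational number or $\infty$, and for finite $p$ we write
$$\gamma=\max\{1,\,p/2\}.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$. Inputs are rational, and running time is measured in their bit length.

**Dimension Reduction for Projective Clustering:**

We are given $a_1,\dots,a_m\in\mathbb{R}^n$ and $k,s\ge1$. A *solution* is a union $\mathcal H$ of $s$ linear subspaces of dimension at most $k$. Its *error* is $(\sum_i d(a_i,\mathcal H)^p)^{1/p}$, or $\max_i d(a_i,\mathcal H)$ if $p=\infty$. The least error is denoted $\mathrm{opt}$. A subspace is *$\beta$-good* if it contains a solution of error at most $\beta\cdot\mathrm{opt}$. We want a basis for a $\beta$-good subspace of small dimension, with success probability at least $1/2$.

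Our results, and their relation to earlier work, are as follows.

1. **Finite $p$ (Theorem 4).** Let $s\ge2$, let $\epsilon$ be small, and let $s$ and $1/\epsilon$ be at most polynomial in $k$. Unless NP $=$ RP, a polynomial-time algorithm that finds a $(1+\epsilon)$-good subspace needs dimension $\Omega(ks/\epsilon^\gamma)$. The polynomial may have any degree, so dimension $k^{O(1)}/\epsilon^{\gamma-\nu}$ is impossible for every $\nu>0$, already for $s=2$.

   The closest published lower bound we know is $\Omega(k/\epsilon)$ for $s=1$ [5, 17]. It is unconditional, but concerns only subspaces spanned by input points. Ours has no such restriction. Even for $p=2$ it separates two subspaces from one, where the SVD gives dimension $k$.

2. **$p=\infty$ (Theorem 5 and Proposition 6).** A $(\sqrt2+\epsilon)$-good subspace of dimension $O(ks/\epsilon)$ can be found in polynomial time. For fixed $\beta<\sqrt2$ and $s\ge2$, unless NP $=$ RP, a polynomial-time algorithm needs dimension $\Omega(n)$, even if $k\le n^\nu$ for a fixed $\nu>0$. So the existence theorem of Har-Peled and Varadarajan [10] has no polynomial-time version.

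3. **A tight analysis of adaptive sampling (Theorem 7).** For finite $p$ and all $k,s$, adding $O(ks/\epsilon^\gamma)$ adaptive samples to a subspace of error $O(\mathrm{opt})$ gives a $(1+\epsilon)$-good subspace. Such an initial subspace, of dimension at most $2ks$, can be found in polynomial time.

   For comparison, the method of Sohler and Woodruff [15] gives dimension $ks/\epsilon^{O(p)}$, with a running time exponential in $\mathrm{poly}(ks/\epsilon)$. A polynomial-time version for $p=1$ appears in [8]. For $p=2$, bounds linear in $ks$ come from the SVD [1, 7].

The idea of the lower bound is easiest to see for $p>2$. Suppose we have $R$ candidates for a prefix of the unique satisfying assignment of a formula. Each candidate gets its own points, which stick out by $\sigma\approx\sqrt\epsilon$ in $\Theta(ks)$ private directions. We arrange that the points of the true candidate are at distance about 1 from any reasonable solution, while the others are at distance about $\sigma$. Tilting towards the true candidate's directions then gains about $\sigma^2$, and each false candidate costs only about $\sigma^p$. So we can afford $R\approx\sigma^{-p}$ candidates. A good subspace must see the true candidate's directions, and a small subspace cannot see those of most candidates. This lets us discard half of the list.

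To fit $R\gg k$ candidates into the instance we place them at geometrically increasing scales. One subspace passes near the candidates below the true one, and a second passes near those above it. Such scales were used by Har-Peled [9] to show that two slabs admit no small coreset. The two subspaces are made to compute the true candidate's scale by "either-or" equations, which also underlie the hardness of mixed linear regression [18]. Solving uniquely satisfiable formulas [16] by ruling out candidates is familiar from work on membership comparable sets, such as [14].

## 3. COMPUTING WITH EITHER-OR EQUATIONS

In this section we force two families of vectors to carry out the same computation.

A *program* has registers $1,\dots,D$ with values $\mathrm{val}_g\in[0,1]$. The first registers hold input bits. Each later register $g$ has a control register $c<g$ that always holds a bit, a source register $b<g$, and rational numbers $\lambda_0,\mu_0,\lambda_1,\mu_1$ with $|\lambda_0|,|\lambda_1|\le1$. Its value is
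$$\mathrm{val}_g=\lambda_\chi\,\mathrm{val}_b+\mu_\chi,\qquad\text{where }\chi=\mathrm{val}_c.$$
One such instruction can compute a NAND, or multiply by a constant that depends on a bit. An input is *accepted* if a designated bit register $\mathrm{acc}$ has value 1.

Let $e,f$ be unit vectors, and let $v_g,w_g$ be unknown vectors. A *test* consists of two linear equations. It *passes with tolerance $\tau$* if the two sides of at least one of them are within distance $\tau$. The tests of a program are:

- for each input register $g$: $[\,v_g=0$ or $w_g=f\,]$ and $[\,v_g=e$ or $w_g=0\,]$;
- for each later register $g$ and each $\chi\in\{0,1\}$:
$$[\,v_g=\lambda_\chi v_b+\mu_\chi e\ \text{ or }\ w_c=(1-\chi)f\,],$$
$$[\,v_c=(1-\chi)e\ \text{ or }\ w_g=\lambda_\chi w_b+\mu_\chi f\,];$$
- $[\,v_{\rm acc}=e$ or $w_{\rm acc}=f\,]$.

**LEMMA 1.** *For an accepted input, $v_g=\mathrm{val}_g\,e$ and $w_g=\mathrm{val}_g\,f$ pass all tests exactly. Conversely, if all tests pass with tolerance $\tau<1/(D+1)$, then for some accepted input and all $g$,*
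$$\|v_g-\mathrm{val}_g\,e\|\le g\tau,\qquad \|w_g-\mathrm{val}_g\,f\|\le g\tau .$$

PROOF. The first statement is immediate. For the second, consider an input register. If $\|v_g\|\le\tau$, its second test forces $\|w_g\|\le\tau$. Otherwise its first test forces $\|w_g-f\|\le\tau$, and then its second forces $\|v_g-e\|\le\tau$. This defines the input.

We continue by induction on $g$. Let $\chi=\mathrm{val}_c$. As $w_c$ is within $D\tau$ of $\chi f$, it is not within $\tau$ of $(1-\chi)f$. Hence $v_g$ is within $\tau$ of $\lambda_\chi v_b+\mu_\chi e$, and so within $g\tau$ of $\mathrm{val}_g\,e$. The argument for $w_g$ is symmetric. The last test gives $|\mathrm{val}_{\rm acc}-1|\le(D+1)\tau<1$, so the input is accepted. □

## 4. THE HARD INSTANCE

### 4.1 The construction

Let $\varphi$ be a formula of size $N$ with exactly one satisfying assignment. Suppose we are given $R\le\mathrm{poly}(N)$ distinct strings of equal length, called *candidates*, one of which is a prefix of that assignment. We assume that $N$ is large.

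Read the candidates as integers. The product of their pairwise differences has fewer than $NR^2$ prime factors. So they are distinct modulo one of the first $NR^2$ primes, which we find by search. Call their residues *labels*. The labels form a set $I\subseteq\{0,\dots,J\}$, where $J+1\le\mathrm{poly}(N)$ is a power of two. Let $j\in I$ be the unknown label of the true candidate.

Given an integer $B>1$, we build a program whose input is an assignment. It sets $\mathrm{acc}$ to the value of $\varphi$ and computes the binary digits of the residue of the prefix. It then forms two products. In a register $\mathrm{lo}$ it multiplies the numbers $B^{-2^l}$ over all digit positions $l$ that hold 1. In a register $\mathrm{hi}$ it does the same over the positions that hold 0. On the unique accepted input,
$$\mathrm{val}_{\rm lo}=B^{-j},\qquad \mathrm{val}_{\rm hi}=B^{\,j-J}.$$
The program has $D\le N^{c_0}$ registers, for an absolute integer constant $c_0$. We set
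$$k=6N^{c_0},\qquad K=k-2D-1\ge k/2 .$$

The remaining parameters are $s\ge2$ and rationals $\alpha,\sigma\in[\eta,1]$ of polynomial bit length, where $1/\eta$ is an integer and $s,1/\eta\le\mathrm{poly}(N)$. Put
$$\Lambda=10Rks,\qquad \omega=\frac{\eta}{8\Lambda},\qquad B=\omega^{-2}.$$

The ambient space is an orthogonal sum of $\lfloor s/2\rfloor$ identical *blocks*. A block has coordinate vectors
$$e,\quad f,\quad u_g,\ u'_g\ \ (g\le D),\quad x_t\ \ (t\le K),\quad z_{i,t}\ \ (i\in I,\ t\le K),$$
and two $k$-dimensional *base subspaces*
$$E=\mathrm{span}\{f,u_g,u'_g,x_t\},\qquad E'=\mathrm{span}\{e,u_g,u'_g,x_t\}.$$
If $s$ is odd, we add $k$ more coordinates, which span one more base subspace. There are now $s$ base subspaces.

> **Hard Instance**
>
> 1. *Anchors.* Take the points that Lemma 9 provides for the base subspaces, $\Lambda$ and $\omega$. Choose an integer $M>2\Lambda$ that is at least $k/\eta$ times the sum of their norms.
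>
> 2. *Payload.* In each block, for $i\in I$ and $t\le K$, take the two points
> $$a^\pm_{i,t}=MB^i\,(x_t\pm\alpha u_{\rm lo})+MB^{J-i+1/2}\,u'_{\rm hi}+\sigma z_{i,t}.$$
>
> 3. *Tests.* Write each test as $[\,\ell_0e+\sum_g\ell_gv_g=0$ or $\ell'_0f+\sum_g\ell'_gw_g=0\,]$ by moving all terms to the left. In each block, form the vector
> $$\ell_0e+M\textstyle\sum_g\ell_gu_g+\ell'_0f+M\sum_g\ell'_gu'_g .$$
>
> 4. *Guards.* In each block, form the vectors $f$, $f+u'_g$, $e$, $e+u_g$ and $e+x_t$, for all $g$ and $t$.
>
> 5. Let $A\ge1$ bound the $\ell_1$-norms of the vectors in steps 2 and 3, and let $\tau_0=\eta/(20DA^2)$. Output the anchors, the payload, and the test and guard vectors multiplied by $2\Lambda/\tau_0$.

All these numbers can be chosen with polynomially many bits. The construction takes polynomial time and does not use $j$.

The $2R$ payload points with a given block and a given $t$ form a *group*. There are $G=\lfloor s/2\rfloor K\ge ks/6$ groups, and from now on $t$ ranges over all of them. Let $Z$ be the span of all the $z_{i,t}$. For a subspace $W$, let $W_Z$ be its orthogonal projection onto $Z$, and define
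$$\delta_t=d(z_{j,t},W_Z),\qquad \bar\delta(W)=\frac1G\sum_t\delta_t^2 .$$

### 4.2 The solutions of the instance

**THEOREM 2.** *The instance has the following properties.*

*(a) There is a solution from which every $a^\pm_{j,t}$ has distance at most $\alpha$, every other payload point has distance at most $\sigma+\eta$, and the remaining points have total distance at most $\eta$.*

*(b) Let $\mathcal H\subseteq W$ be a solution of error at most $2\,\mathrm{opt}$. For each group $t$ there is a real $\theta$ such that, for both signs,*
$$d(a^\pm_{j,t},\mathcal H)\ \ge\ \sqrt{(\theta\pm\alpha)^2+\sigma^2\delta_t^2}-\eta .$$
*Of the other $2R-2$ points of the group, all but at most one have distance at least $\sigma-\eta$ from $\mathcal H$.*

PROOF. We describe a subspace near a base subspace $E$ as the kernel of a linear map $\rho:\mathbb{R}^n\to E^\perp$ that is the identity on $E^\perp$. This kernel has dimension $k$ and contains $a-\rho(a)$ for every $a$. So its distance from $a$ is at most $\|\rho(a)\|$. We write $\rho'$ for the corresponding map for $E'$.

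(a) In each block, define
$$\rho(f)=\rho(u'_g)=0,\qquad \rho(u_g)=\frac{\mathrm{val}_g}{M}\,e,\qquad \rho(x_t)=-\frac{\sigma z_{j,t}}{MB^j},$$
$$\rho'(e)=\rho'(u_g)=\rho'(x_t)=0,\qquad \rho'(u'_g)=\frac{\mathrm{val}_g}{M}\,f,$$
using the values on the accepted input. Take the kernels of these maps, and the last base subspace if $s$ is odd.

Every guard lies in one of the kernels, and by Lemma 1 so does every test vector. An anchor $a$ has distance at most $\sqrt k\,\|a\|/M$, and these distances sum to at most $\eta$. For the payload,
$$\rho(a^\pm_{i,t})=\sigma z_{i,t}+B^{i-j}(-\sigma z_{j,t}\pm\alpha e),\qquad \rho'(a^\pm_{i,t})=\sigma z_{i,t}+B^{j-i+1/2}f .$$
We use the first formula for $i\le j$ and the second for $i>j$.

(b) By (a), $\mathrm{opt}\le 5RG$. So every point is within $\Lambda$ of $\mathcal H$.

*The subspaces stay in their blocks.* Lemma 9 matches the members of $\mathcal H$ with the base subspaces. The member $H$ matched with $E$ is the kernel of a map $\rho$ as above, with
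$$\|\rho(x)\|\le2\omega\|x\|\ \ (x\in E),\qquad \|\rho(a)\|\le(1+2\omega)\,d(a,H)\ \ (a\in\mathbb{R}^n).\tag{1}$$
Fix a block, with members $H=\ker\rho$ and $H'=\ker\rho'$. Its payload points and its scaled tests and guards have norm greater than $2\Lambda$, and they are orthogonal to all base subspaces outside the block. By (1), they are farther than $\Lambda$ from all other members of $\mathcal H$. So each is nearest to $H$ or $H'$. In particular, every unscaled test or guard vector $a$ satisfies
$$\min\{\|\rho(a)\|,\|\rho'(a)\|\}\le\tau_0.\tag{2}$$

*The subspaces run the program.* We have $\rho'(f)=f$, and $\|\rho'(f+u'_g)\|\ge3/4$ by (1). So (2) gives $\|\rho(f)\|\le\tau_0$ and $\|\rho(u'_g)\|\le2\tau_0$. In the same way, $\rho'(e)$, $\rho'(u_g)$ and $\rho'(x_t)$ have norm at most $2\tau_0$.

Put $v_g=\rho(Mu_g)$ and $w_g=\rho'(Mu'_g)$. For a test vector $a$, the vector $\rho(a)$ is within $2A\tau_0$ of $\ell_0e+\sum\ell_gv_g$, and $\rho'(a)$ is within $2A\tau_0$ of $\ell'_0f+\sum\ell'_gw_g$. By (2), all tests pass with tolerance $3A\tau_0<1/(D+1)$. Only one input is accepted, so Lemma 1 gives
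$$\|v_{\rm lo}-B^{-j}e\|\le3DA\tau_0,\qquad \|w_{\rm hi}-B^{j-J}f\|\le3DA\tau_0 .$$

*The payload.* Let $h_t=\rho(MB^jx_t)$, and define
$$q_i^\pm=\sigma z_{i,t}+B^{i-j}(h_t\pm\alpha e),\qquad q'_i=\sigma z_{i,t}+B^{j-i+1/2}f .$$
The vectors $\rho(a^\pm_{i,t})$ and $\rho'(a^\pm_{i,t})$ differ from $q_i^\pm$ and $q'_i$ by at most $3DA^2\tau_0+2A\tau_0\le\eta/4$. Also $2\omega\Lambda=\eta/4$. Hence, by (1), the distance from $a^\pm_{i,t}$ to $\mathcal H$ is at least $\|q_i^\pm\|-\eta/2$ if $H$ is nearest, and at least $\|q'_i\|-\eta/2$ if $H'$ is nearest. Note that $\|q'_i\|\ge\sigma$ for all $i$. There are three cases.

1. $i=j$. Since $\|q'_j\|\ge\sqrt B>\Lambda+1$, the nearest member is $H$. Thus $\|q_j^\pm\|\le\Lambda+1$ and $\|h_t\|\le\Lambda+3$. As $MB^jx_t-h_t\in H\subseteq W$, the projection of $h_t$ onto $Z$ lies in $W_Z$. With $\theta=\langle h_t,e\rangle$ we get $\|q_j^\pm\|^2\ge(\theta\pm\alpha)^2+\sigma^2\delta_t^2$, as required.

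2. $i<j$. Here $\|q_i^\pm\|\ge\sigma-(\Lambda+4)/B\ge\sigma-\eta/2$.

3. $i>j$. If $\|q_i^\pm\|<\sigma-\eta/2$, then
$$\eta/2<B^{i-j}\|h_t\pm\alpha e\|<2 .$$
This cannot hold for two labels with the same sign, because $B>4/\eta$. It cannot hold for two points with opposite signs, because that would give $2\alpha<4/B$, whereas $\alpha\ge\eta$. So it holds for at most one point of the group. □

## 5. LOWER BOUNDS

### 5.1 From a small subspace to a satisfying assignment

We use the theorem of Valiant and Vazirani [16] in the following form. If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $1/2$, then NP $=$ RP.

**PROPOSITION 3.** *Fix a rational $\kappa>0$. Let the parameters of Section 4 be computable from $N$ in time $\mathrm{poly}(N)$, with $R\ge4$ a power of two. Suppose that on every resulting instance a randomized polynomial-time algorithm returns, with probability at least $1/2$, a subspace $W$ with*
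$$\dim W\le\kappa Rks/48\qquad\text{and}\qquad\bar\delta(W)\le1-\kappa .$$
*Then NP $=$ RP.*

PROOF. Given $R$ candidates that include the true prefix, build the instance and run the algorithm. Let $P$ be the orthogonal projection onto $W_Z$, and give label $i$ the score $\sum_t\|Pz_{i,t}\|^2$. If $\dim W$ exceeds the stated bound, give every label the score 0 instead. The scores always sum to at most $\kappa Rks/48$. On a successful run, label $j$ scores
$$G\,(1-\bar\delta(W))\ge\kappa ks/6 .$$

Average the scores over $N$ independent runs. With probability at least $1-e^{-N/8}$, at least a quarter of the runs succeed. In that case $j$ has average score at least $\kappa ks/24$, and at most $R/2$ labels can score this much. So the $R/2$ best candidates include the true one. Extending each of them by 0 and by 1 gives $R$ candidates for a prefix that is one bit longer.

Start from all strings of length $\log_2R$. (If $\varphi$ has no more variables than this, use exhaustive search.) After at most $N$ rounds the candidates are complete assignments, and we check each one. The probability of failure is at most $Ne^{-N/8}$. □

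### 5.2 Finite p

**THEOREM 4.** *For each finite $p\ge1$ there are $c,\epsilon_0>0$ with the following property. Let $s=s(k)\ge2$ and $\epsilon=\epsilon(k)\le\epsilon_0$ be computable in time $\mathrm{poly}(k)$, with $s$ and $1/\epsilon$ bounded by a polynomial in $k$. Unless NP $=$ RP, no randomized polynomial-time algorithm finds, for all inputs with large $k$, a $(1+\epsilon)$-good subspace of dimension at most $c\,ks/\epsilon^\gamma$ with probability at least $1/2$.*

PROOF. Let $W$ contain a solution $\mathcal H$ of error at most $(1+\epsilon)\mathrm{opt}$. Theorem 2(a) gives
$$\frac{\mathrm{opt}^p}{2G}\le\alpha^p+(R-1)\sigma^p+O(R\eta).$$
The function $\xi\mapsto\max\{0,\sqrt{\xi^2+\sigma^2\delta_t^2}-\eta\}^p$ is even and convex. So the mean of its values at $\theta+\alpha$ and $\theta-\alpha$ is at least its value at $\alpha$. Theorem 2(b) therefore gives
$$\frac1{2G}\sum_a d(a,\mathcal H)^p\ \ge\ \frac1G\sum_t(\alpha^2+\sigma^2\delta_t^2)^{p/2}+\Big(R-\frac32\Big)\sigma^p-O(R\eta).$$
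For $\epsilon\le1/p$ we have $(1+\epsilon)^p\le1+2p\epsilon$, and hence
$$\frac1G\sum_t(\alpha^2+\sigma^2\delta_t^2)^{p/2}-\alpha^p-\frac{\sigma^p}2\ \le\ 2p\epsilon\,(\alpha^p+R\sigma^p)+O(R\eta).\tag{3}$$
In both cases below we choose $\eta=\Theta(\epsilon/R)$, small enough that the last term is at most $\epsilon/2$ and $\eta\le\epsilon/2$.

1. $p\ge2$. Let $\alpha=1$, let $\sigma$ be the power of two with $40\epsilon\le\sigma^2<160\epsilon$, and let $R$ be the largest power of two not exceeding $\sigma^{-p}$. The left side of (3) is at least $\frac p2\sigma^2\bar\delta(W)-\frac12\sigma^2$, and the right side is at most $5p\epsilon$. Therefore
$$\bar\delta(W)\le\frac1p+\frac{10\epsilon}{\sigma^2}\le\frac34 .$$

2. $p<2$. Let $\alpha=\eta$ and $\sigma=1$, and let $R$ be the largest power of two not exceeding $1/(20\epsilon)$. Since $\delta_t^2\le\delta_t^p$, inequality (3) gives
$$\bar\delta(W)\le\frac12+4\epsilon(R+1)+\epsilon\le\frac34$$
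for $\epsilon\le1/100$.

In both cases $R=\Theta(\epsilon^{-\gamma})$ is at most polynomial in $N$, and $R\ge4$ if $\epsilon_0$ is small. Proposition 3 with $\kappa=1/4$ rules out dimension $Rks/192$. □

***Remark:*** Fix $s=2$ and any $C,\nu>0$. If $\epsilon\le k^{-C/\nu}$, then $k^C/\epsilon^{\gamma-\nu}=o(k/\epsilon^\gamma)$. So Theorem 4 excludes a guarantee of dimension $O(k^C/\epsilon^{\gamma-\nu})$. The theorem does need $k$ to grow, and its instances have coordinates of exponential magnitude. We make no claim for bounded $k$ or for polynomially bounded coordinates.

### 5.3 The case p = ∞

**THEOREM 5.** *Let $p=\infty$ and $1\le\beta<\sqrt2$. There is $c=c(\beta)>0$ such that the following holds for all fixed $s\ge2$ and $\nu\in(0,1)$. Unless NP $=$ RP, no randomized polynomial-time algorithm finds, for all inputs with large $n$ and $k\le n^\nu$, a $\beta$-good subspace of dimension at most $cn$ with probability at least $1/2$.*

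PROOF. Take $\alpha=\sigma=1$, and let $R\ge4$ be a power of two with $k^{1/\nu}\le R\le\mathrm{poly}(k)$. The ambient dimension satisfies $R\le n\le Rks$, so $k\le n^\nu$.

Theorem 2(a) gives $\mathrm{opt}\le1+\eta$. One of $|\theta+1|$ and $|\theta-1|$ is at least 1. So, for a $\beta$-good $W$, Theorem 2(b) gives
$$\sqrt{1+\delta_t^2}\le\beta(1+\eta)+\eta\qquad\text{for every }t.$$
Fix a rational $\kappa$ with $0<\kappa<2-\beta^2$. For a small enough constant $\eta$ we get $\bar\delta(W)\le1-\kappa$. Proposition 3 applies with $c=\kappa/48$. □

## 6. ADAPTIVE SAMPLING

We now prove the matching upper bounds. They hold for all $k,s\ge1$. Let $H^*[1],\dots,H^*[s]$ be optimal subspaces. We write $P_V$ for the orthogonal projection onto $V$, and define the error of a subspace $V$ as we did for solutions. We will use the identity
$$\|a-P_Vx\|^2=d(a,V)^2+\|P_V(a-x)\|^2.\tag{4}$$

### 6.1 The initial subspace

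The initial subspace comes from a standard convex relaxation; see [3, 11].

**PROPOSITION 6.** *For $1\le p\le\infty$ and $0<\lambda\le1/2$, a subspace $V$ of dimension at most $ks/\lambda$ and error at most $(1+O(\lambda))\,\mathrm{opt}$ can be found in polynomial time. For $p=\infty$, this subspace is $(\sqrt2+O(\lambda))$-good.*

PROOF. If the points span at most $ks$ dimensions, return their span. Otherwise $\mathrm{opt}\ge2^{-\mathrm{poly}}$, so polynomially many bits of precision suffice in what follows.

Minimize the $L_p$ norm of the numbers $\|a_i-Xa_i\|$ over symmetric matrices $X$ with eigenvalues in $[0,1]$ and trace at most $ks$. This is a convex program. The projection onto the span of an optimal solution is feasible, so we can find $X$ of value at most $(1+\lambda)\mathrm{opt}$. Let $V$ be spanned by the eigenvectors of $X$ with eigenvalue above $\lambda$. Then $\dim V\le ks/\lambda$, and $d(a,V)\le\|a-Xa\|/(1-\lambda)$ for every $a$.

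For the last claim, project the optimal subspaces onto $V$ and use (4). □

### 6.2 A tight analysis

We use the sampling rule with $p$-th powers, as in Section 6 of [4].

> **Adaptive Sampling**
>
> Input: $a_1,\dots,a_m$, a subspace $V$, and a number of steps.
>
> 1. Set $W=V$. In each step, unless $W$ already contains all the points:
>
>    (a) draw $i$ with probability proportional to $d(a_i,W)^p$;
>
>    (b) replace $W$ by $W+\mathrm{span}\{a_i\}$.
>
> 2. Output $W$.

**THEOREM 7.** *Let $p$ be finite, let $0<\epsilon\le1$, and let $V$ have error at most $C_0\cdot\mathrm{opt}$ for a constant $C_0$. After $O(ks/\epsilon^\gamma)$ steps, $W$ is $(1+\epsilon)$-good with probability at least $3/4$. With Proposition 6, this gives a polynomial-time algorithm whose output has dimension $O(ks/\epsilon^\gamma)$.*

PROOF. If $\mathrm{opt}=0$, then (4) shows that $V$ is already good. So we scale to make $\mathrm{opt}=1$. Let $x_i\in H^*[c(i)]$ be a point of the optimal solution nearest to $a_i$. Put $r_i=\|a_i-x_i\|$ and $b_i=d(a_i,V)$.

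Call a vector $u\in\mathbb{R}_{\ge0}^m$ *feasible* for $W$ if $r_i^2\le u_i^2\le r_i^2+2b_i^2$ and there are linear maps $T_c:H^*[c]\to W$ with $\|a_i-T_{c(i)}x_i\|\le u_i$ for all $i$. Its *excess* is
$$\mathrm{ex}(u)=\sum_i(u_i^p-r_i^p)\ge0 .$$
The images of the $T_c$ form a solution in $W$ of error at most $1+\mathrm{ex}(u)$. By (4), the vector given by $u_i^2=r_i^2+b_i^2$ is feasible for $V$, and its excess is $O(1)$.

Let $L=\lfloor\log_{5/4}(1/\epsilon)\rfloor$ and $\epsilon_l=(5/4)^l\epsilon$. For the analysis, split the steps into phases $l=L,L-1,\dots,0$, where phase $l$ has $\lceil ks/\epsilon_l^\gamma\rceil$ steps. There are $O(ks/\epsilon^\gamma)$ steps in all. Applying Lemma 8 to each phase, we end with a feasible vector whose expected excess is at most
$$O\big(2^{-(L+1)/2}\big)+\sum_{l=0}^L2^{-l/2}\,O(\epsilon_l)=O(\epsilon),$$
because $5/4<\sqrt2$. Markov's inequality and a rescaling of $\epsilon$ finish the proof. □

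The analyses in [4, 13] shrink one angle at a time. The next lemma follows all $ks$ angles at once through a determinant. Determinants play a related role in the analysis of greedy bases [6].

**LEMMA 8.** *Let $u$ be feasible for the current subspace $W\supseteq V$. After $S$ further steps there is a feasible vector $u'$ with*
$$\mathbb E\,[\mathrm{ex}(u')]\le\frac{\mathrm{ex}(u)}{\sqrt2}+O\big((ks/S)^{1/\gamma}\big).$$

PROOF. We aim at the midpoint between the current solution and the optimal one. Write $Tx_i$ for $T_{c(i)}x_i$, and put
$$y_i=a_i-\frac{x_i+Tx_i}2,\qquad g_i=\frac{x_i-Tx_i}2,\qquad \bar u_i=\sqrt{\frac{r_i^2+u_i^2}2}.$$
The parallelogram law gives $\|y_i\|^2+\|g_i\|^2\le\bar u_i^2$. The triangle inequality in the plane gives $\bar u_i\le r_i+(u_i-r_i)/\sqrt2$. By convexity of the $p$-th power,
$$\sum_i(\bar u_i^p-r_i^p)\le\mathrm{ex}(u)/\sqrt2.\tag{5}$$

At any time during the $S$ steps, let $Q$ be the projection onto the orthogonal complement of the current subspace, and define
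$$z_i=Qa_i,\qquad \Delta_i=\max\{0,\ \|z_i\|^2-\|Qy_i\|^2-\|g_i\|^2\},\qquad \Gamma=\sum_{i:\,z_i\ne0}\|z_i\|^{p-2}\Delta_i .$$
Consider the linear maps that send $x\in H^*[c]$ to the projection of $(x+T_cx)/2$ onto the current subspace. By (4), the squared distance from $a_i$ to the image of $x_i$ is
$$\|z_i\|^2+\|y_i\|^2-\|Qy_i\|^2\le\bar u_i^2+\Delta_i .$$
Put $u'_i=\sqrt{\bar u_i^2+\Delta_i}$. Since $\Delta_i\le\|z_i\|^2\le b_i^2$, the vector $u'$ is feasible from this time on. The last display also shows that $u'_i\ge\|z_i\|$.

We claim that
$$\sum_i(u_i'^{\,p}-\bar u_i^p)=O(\Gamma^{1/\gamma}).\tag{6}$$
Terms with $\Delta_i=0$ vanish. For $p\le2$, each other term is at most $u_i'^{\,p-2}\Delta_i\le\|z_i\|^{p-2}\Delta_i$. For $p>2$, it is at most $\frac p2u_i'^{\,p-2}\Delta_i$. In that case (6) follows from Hölder's inequality, because $\sum_iu_i'^{\,p}=O(1)$ and $\sum_i\Delta_i^{p/2}\le\Gamma$.

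It remains to find a time at which $\Gamma$ is small. Let the columns of $U_c$ be an orthonormal basis of $\{x-T_cx:x\in H^*[c]\}$, and define
$$\Phi=\sum_{c=1}^s\ln\det(\mathrm{Id}+U_c^{\mathsf T}QU_c).$$
Then $0\le\Phi\le ks$, and no summand ever increases.

Suppose that $a_i$ is drawn, and put $\hat z=z_i/\|z_i\|$ and $F=QU_{c(i)}$. Then $Q$ becomes $Q-\hat z\hat z^{\mathsf T}$, and the determinant for $c(i)$ is multiplied by
$$1-\hat z^{\mathsf T}F(\mathrm{Id}+F^{\mathsf T}F)^{-1}F^{\mathsf T}\hat z=\min_\xi\big(\|\hat z-F\xi\|^2+\|\xi\|^2\big).$$
As $QTx_i=0$, we have $z_i=Qy_i+Qg_i$. Moreover $g_i$ lies in the range of $U_{c(i)}$. The choices $\xi=0$ and $\xi=U_{c(i)}^{\mathsf T}g_i/\|z_i\|$ show that the minimum is at most $1-\Delta_i/\|z_i\|^2$. So $\Phi$ drops by at least $\Delta_i/\|z_i\|^2$.

The point $a_i$ is drawn with probability at least $\|z_i\|^p/C_0^p$. Hence the expected drop in a step, given the past, is at least $\Gamma/C_0^p$. (If the algorithm has stopped, then $\Gamma=0$.) The values of $\Gamma$ at the starts of the $S$ steps therefore have expected sum at most $C_0^pks$. Define $u'$ at the time when $\Gamma$ is smallest, so that $\mathbb E[\Gamma]\le C_0^pks/S$. The lemma follows from (5), (6) and Jensen's inequality. □

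## 7. REFERENCES

[1] M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality Reduction for k-Means Clustering and Low Rank Approximation. STOC, 2015.

[2] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix Approximation and Projective Clustering via Volume Sampling. SODA, 2006.

[3] A. Deshpande, M. Tulsiani, N. K. Vishnoi. Algorithms and Hardness for Subspace Approximation. SODA, 2011.

[4] A. Deshpande, K. Varadarajan. Sampling-Based Dimension Reduction for Subspace Approximation. STOC, 2007.

[5] A. Deshpande, S. Vempala. Adaptive Sampling and Fast Low-Rank Matrix Approximation. RANDOM, 2006.

[6] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy Algorithms for Reduced Bases in Banach Spaces. Constructive Approximation, 37, 2013.

[7] D. Feldman, M. Schmidt, C. Sohler. Turning Big Data into Tiny Data: Constant-Size Coresets for k-Means, PCA and Projective Clustering. SODA, 2013.

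[8] Z. Feng, P. Kacham, D. P. Woodruff. Dimensionality Reduction for the Sum-of-Distances Metric. ICML, 2021.

[9] S. Har-Peled. No Coreset, No Cry. FSTTCS, 2004.

[10] S. Har-Peled, K. Varadarajan. Projective Clustering in High Dimensions Using Core-Sets. SoCG, 2002.

[11] G. Lerman, M. B. McCoy, J. A. Tropp, T. Zhang. Robust Computation of Linear Models by Convex Relaxation. Foundations of Computational Mathematics, 15, 2015.

[12] H. Lin, V. Mirrokni, D. P. Woodruff. Nearly Optimal Strong Coresets for $\ell_p$ Subspace Approximation. arXiv:2608.26047, 2026.

[13] N. D. Shyamalkumar, K. Varadarajan. Efficient Subspace Approximation Algorithms. Discrete & Computational Geometry, 47, 2012.

[14] D. Sivakumar. On Membership Comparable Sets. Journal of Computer and System Sciences, 59, 1999.

[15] C. Sohler, D. P. Woodruff. Strong Coresets for k-Median and Subspace Approximation: Goodbye Dimension. FOCS, 2018.

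[16] L. G. Valiant, V. V. Vazirani. NP Is as Easy as Detecting Unique Solutions. Theoretical Computer Science, 47, 1986.

[17] D. P. Woodruff, T. Yasuda. Coresets for Multiple $\ell_p$ Regression. ICML, 2024.

[18] X. Yi, C. Caramanis, S. Sanghavi. Alternating Minimization for Mixed Linear Regression. ICML, 2014.

## APPENDIX

## A. PINNING LEMMA

**LEMMA 9.** *Let $E_1,\dots,E_s$ be distinct $k$-dimensional coordinate subspaces of $\mathbb{R}^n$, and let $\Lambda\ge1$ and $0<\omega\le1/4$ be rational. In polynomial time we can construct points in $E_1\cup\dots\cup E_s$ with the following property. If all of them are within $\Lambda$ of a solution, then its members can be numbered $H_1,\dots,H_s$ so that $H_c=\ker\rho_c$. Here $\rho_c:\mathbb{R}^n\to E_c^\perp$ is linear, is the identity on $E_c^\perp$, and satisfies*
$$\|\rho_c(x)\|\le2\omega\|x\|\ \ (x\in E_c),\qquad \|\rho_c(a)\|\le(1+2\omega)\,d(a,H_c)\ \ (a\in\mathbb{R}^n).$$

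PROOF. Let $T=k\Lambda(sk)^{k^2}/\omega$. In the coordinates of each $E_c$, take the points $T\cdot(1,l,l^2,\dots,l^{k-1})$ for $l=1,\dots,sk$.

Some $k$ of these points are within $\Lambda$ of a single member, which we call $H_c$. Their Vandermonde matrix has a nonzero integer determinant and norm at most $(sk)^k$. So its least singular value is at least $(sk)^{-k^2}$. Every unit vector of $E_c$ is therefore a combination of the $k$ points with coefficients of total absolute value at most $\sqrt k\,(sk)^{k^2}/T$. It follows that every such vector is within $\omega$ of $H_c$.

Suppose one member served for two different base subspaces. Their sum has dimension more than $k$, and each of its unit vectors would be within $2\omega<1$ of that member. This is impossible, so $H_1,\dots,H_s$ are all the members of the solution.

Finally, $H_c$ has dimension $k$, and its principal angles with $E_c$ have sine at most $\omega$. Thus $H_c=\{x+Yx:x\in E_c\}$ for a linear map $Y:E_c\to E_c^\perp$ of norm at most $\omega/\sqrt{1-\omega^2}\le2\omega$. Define $\rho_c(x+y)=y-Yx$ for $x\in E_c$ and $y\in E_c^\perp$. This map has kernel $H_c$ and norm at most $1+2\omega$, and both inequalities follow. □
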